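# On the symbol error probability of the 24-cell: A short proof

Claude

*Autonomous unpublished manuscript*

*Abstract*—A short, self-contained proof is given of the two expressions of Agrell and Karlsson for the symbol error probability of the 24-cell, with equiprobable symbols, white Gaussian noise, and maximum likelihood detection. The decision region is found without classifying the vertices, and both expressions are read off from the same two distributions. The argument is then applied to all signed permutations of a nonzero vector of zeros and ones.

## I. INTRODUCTION

The vertices of the 24-cell form a four-dimensional signal constellation of constant energy. It was studied by Zetterberg and Brändström in 1977 [1] and later considered for coherent optical transmission [2]. Its exact symbol error probability (SEP) in additive white Gaussian noise (AWGN) was found by Agrell and Karlsson [3, Th. 3], in one compact form and one that avoids cancellation at high signal-to-noise ratios. In this paper, we give a shorter proof of both.

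The proof in [3], which is the only one that we know of in the literature, divides the vertices into six classes. It determines five auxiliary Voronoi cells and shows that one of them lies inside the other four. A split according to the order of two noise samples then gives the first expression, and a further calculation converts it into the second. We replace the geometric part by the observation that *the two largest numbers in a list have the largest sum*. Both expressions then follow by conditioning on one random variable.

The ideas have close precedents. The 24-cell is an instance of Slepian's Variant II permutation modulation, which can be detected by sorting the received magnitudes and matching the signs [4]; see [5] for a survey. Our observation is a reduced form of this rule, in which listing each received coordinate with both signs removes the need for a rearrangement argument or a separate treatment of signs. Comparing the weakest occupied coordinate with the strongest empty one is familiar from biorthogonal signaling [6, Ch. 4] and multipulse position modulation, and the resulting inequality appears in [3, eq. (13)]. Our contribution is the short derivation, which invokes none of these results.

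## II. CHANNEL AND DETECTOR

Up to rotation and scaling, neither of which affects the SEP at a given signal-to-noise ratio, the vertex set $\mathcal X$ of the 24-cell consists of all permutations of $(\pm1,\pm1,0,0)$. The symbols are equiprobable and have energy $E_s$, the noise has variance $N_0/2$ per dimension, and $\gamma\triangleq E_s/N_0$. After division by $\sqrt{N_0/2}$, the received vector is

$$\boldsymbol Y=\sqrt\gamma\,\boldsymbol x+\boldsymbol Z,\qquad \boldsymbol x\in\mathcal X,$$

where the components of $\boldsymbol Z$ are independent with density $f(x)\triangleq e^{-x^2/2}/\sqrt{2\pi}$ and tail probability $Q(x)\triangleq\int_x^\infty f(t)\,dt$.

Since all vertices have the same norm, the maximum likelihood (ML) detector selects the one whose correlation (inner product) with $\boldsymbol Y$ is largest. Coordinate permutations and sign changes preserve $\mathcal X$ and the noise distribution, and they take any vertex to any other. The SEP can therefore be computed for one fixed transmitted vertex.

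## III. THE 24-CELL

The following theorem is [3, Th. 3].

*Theorem 1:* For equiprobable symbols, AWGN, ML detection, and any $\gamma>0$, the 24-cell has SEP

$$P_{24}=1-\sqrt{\frac2\pi}\int_0^\infty e^{-(x-\sqrt\gamma)^2/2}\,(1-2Q(x))^2\,Q(x-\sqrt\gamma)\,dx \tag{1}$$

and, equivalently,

$$P_{24}=Q(\sqrt\gamma)\big(2-Q(\sqrt\gamma)\big)+\sqrt{\frac{32}\pi}\int_0^\infty e^{-(x-\sqrt\gamma)^2/2}\,Q(x)(1-Q(x))\,Q(x-\sqrt\gamma)\,dx. \tag{2}$$

*Proof:* Let $(1,1,0,0)$ be transmitted. The 24 correlations are $\pm Y_i\pm Y_j$ with $i<j$, and the correct one is $Y_1+Y_2$. Put

$$U\triangleq\min\{Y_1,Y_2\},\qquad V\triangleq\max\{|Y_3|,|Y_4|\}.$$

If $U>V$, then $Y_1$ and $Y_2$ are positive and exceed the other six of the numbers $\pm Y_1,\ldots,\pm Y_4$, so $Y_1+Y_2$ is the unique largest correlation. If $U<V$, then the correlation $\max\{Y_1,Y_2\}+V$ exceeds $Y_1+Y_2$. As $U=V$ has probability zero,

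$$P_{24}=\Pr\{U<V\}.$$

The four coordinates are independent. Hence $U$ and $V$ are independent, with

$$\Pr\{U>x\}=Q^2(x-\sqrt\gamma)\quad(x\in\mathbb R),\qquad \Pr\{V\le x\}=(1-2Q(x))^2\quad(x\ge0).$$

In particular, $U$ has density $g(x)=2f(x-\sqrt\gamma)\,Q(x-\sqrt\gamma)$. Conditioning on $U$ and using $V\ge0$, we obtain

$$\Pr\{V\le U\}=\int_0^\infty g(x)\,(1-2Q(x))^2\,dx,$$

$$\Pr\{U<V\}=\Pr\{U<0\}+\int_0^\infty g(x)\,4Q(x)(1-Q(x))\,dx.$$

The first line gives (1). The second is (2), because $\Pr\{U<0\}=1-(1-Q(\sqrt\gamma))^2$. □

As a check, let $\gamma\to0$ in (1) and substitute $t=2Q(x)$. The result is $1-\frac12\int_0^1t(1-t)^2dt=23/24$, the error probability of guessing among 24 symbols.

## IV. OTHER DIMENSIONS

Although the 24-cell is exceptional among regular polytopes, the proof uses no special property of four dimensions. For $1\le k\le n$, let $\mathcal X_{n,k}$ be the set of vectors in $\{0,\pm1\}^n$ with exactly $k$ nonzero entries, scaled for transmission to energy $E_s$. These are also permutation modulations, whose error probabilities have been studied since [4]. We record the result to show the reach of the argument and make no claim that the expressions are new.

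*Theorem 2:* Let $1\le k\le n$, $a\triangleq\sqrt{2\gamma/k}$, and $g_k(x)\triangleq kf(x-a)Q^{k-1}(x-a)$. Under the assumptions of Theorem 1, $\mathcal X_{n,k}$ has SEP

$$P_{n,k}=1-\int_0^\infty g_k(x)\,(1-2Q(x))^{n-k}\,dx \tag{3}$$

and, equivalently,

$$P_{n,k}=Q(a)\sum_{i=0}^{k-1}(1-Q(a))^i+2\int_0^\infty g_k(x)\,Q(x)\sum_{i=0}^{n-k-1}(1-2Q(x))^i\,dx, \tag{4}$$

where an empty sum is zero.

*Proof:* As in Section II, we may take $\boldsymbol Y=a(1,\ldots,1,0,\ldots,0)+\boldsymbol Z$. Let $U\triangleq\min_{i\le k}Y_i$ and $V\triangleq\max_{i>k}|Y_i|$, with $V\triangleq0$ if $k=n$. Every correlation is a sum of $k$ of the $2n$ numbers $\pm Y_i$. If $U>V$, then $Y_1,\ldots,Y_k$ exceed all the others, and the decision is correct. If $U<V$, a correlation larger than $Y_1+\cdots+Y_k$ is obtained by replacing the term $U$ by $V$ when $k<n$, or by $-U$ when $k=n$. Ties have probability zero, so $P_{n,k}=\Pr\{U<V\}$.

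Here $U$ has density $g_k$, $V$ is independent of $U$, and $\Pr\{V\le x\}=(1-2Q(x))^{n-k}$ for $x>0$. Conditioning on $U$ gives both (3) and

$$P_{n,k}=1-(1-Q(a))^k+\int_0^\infty g_k(x)\left[1-(1-2Q(x))^{n-k}\right]dx,$$

which is (4) by the identity $1-t^m=(1-t)\sum_{i=0}^{m-1}t^i$. □

The choices $k=n$ and $k=1$ in (3) recover the SEPs of the $n$-cube and the $n$-crosspolytope [3, eqs. (2), (4)], while $(n,k)=(4,2)$ gives the 24-cell. Every term of (4) is nonnegative, so it shares with (2) the advantage that a small SEP is not computed by subtracting a probability close to one from one.
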